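# A short proof of the maximum principle for mean field games with terminal state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stochastic maximum principle of Campi, Di Persio and Vardanyan for mean field games with common noise whose terminal state must lie in a closed convex set. The hypotheses are theirs: $C^1$ dynamics with bounded derivatives, $C^1$ costs with gradients of linear growth, volatilities that are uniformly invertible in the controls, and convexity for sufficiency only. As is implicit in their work, the filtration is Brownian and the expected costs are finite. Both the necessary and the sufficient conditions follow from one exact formula for the increment of the Lagrangian. We use neither a variational backward equation nor Ekeland's principle. We also reduce their existence and uniqueness theorem, which concerns scalar linear dynamics with zero running cost, quadratic terminal cost and a strictly feasible lower bound, to one Hilbert space projection. This removes their sign condition on the interaction.

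*Keywords:* Mean field games, state constraints, stochastic maximum principle, backward stochastic differential equations, Lagrange multipliers.

*AMS Mathematics Subject Classification 2020:* 49N80, 93E20, 49K45.

## 1 Introduction

Mean field games (MFGs), which go back to Lasry and Lions [14] and to Huang, Malhamé and Caines [11], describe the equilibria of a large population through one representative player. Campi, Di Persio and Vardanyan in [5] consider such a game with an idiosyncratic noise $W$, a common noise $W^0$ and an almost sure constraint on the terminal state. Their problem has two parts.

1. (Optimality) Given a random flow of measures $\mu$ with state marginal $\mu^X$, minimize
$$
\mathbb E\Big[\int_0^T\bar\ell(t,X_t,\alpha_t,\beta_t,\mu_t)\,dt+\phi(X_T,\mu^X_T)\Big]
$$
over square-integrable controls $(\alpha,\beta)$, subject to $X_0=a$, $X_T\in\mathcal D$ and
$$
dX_t=b(t,X_t,\alpha_t,\beta_t,\mu_t)\,dt+\sigma(t,X_t,\alpha_t,\mu_t)\,dW_t+\sigma_0(t,X_t,\beta_t,\mu_t)\,dW^0_t .
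$$
2. (Consistency) Choose $\mu$ so that $\mu_t$ is the conditional law of the optimal $(X_t,\alpha_t,\beta_t)$ given the common noise.

If the volatilities are invertible in the controls, the terminal value $\xi=X_T$ can itself serve as the control. The state then solves a backward stochastic differential equation (BSDE), and $X_0=a$ becomes a constraint. The main theorem of [5], Theorem 3.1 there, is a stochastic maximum principle (SMP) for this auxiliary problem. It leads to a description of the equilibria by a forward-backward system (FBSDE).

The backward formulation is due to El Karoui, Peng and Quenez [8], who work under convexity assumptions. Ji and Zhou in [12] combine it with Ekeland's variational principle. Their method is followed in [5] and, for delayed systems, by Wen and Shi in [18]. It has four steps:

- differentiate the solution of the BSDE with respect to $\xi$;
- apply Ekeland's principle to a penalized cost and linearize at each approximate minimizer;
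- pass to the limit in the multipliers and in the linearized equations;
- eliminate the linearized equation by duality.

Sufficiency is then proved by a separate computation. In the forward formulation, Backhoff and Silva in [1] derive an SMP for linear dynamics from Lagrange multiplier theory. Jourani and Silva in [13] obtain multipliers for Gâteaux differentiable problems under a constraint qualification and apply them to stochastic control.

Our observation is that the computation which proves sufficiency also proves necessity. We fix the adjoint process at the candidate optimum and apply Itô's product rule to the nonlinear state equation. The increment of the Lagrangian is then exactly a linear term plus two Taylor remainders. Under convexity the remainders are nonnegative, which gives sufficiency. Without convexity they still have small Lipschitz constants near the candidate. Since the cost and the constraint together take values in $\mathbb R^{1+n}$, a supporting hyperplane and a contraction in that space give necessity. The solution of the BSDE is never differentiated, and there are no approximate minimizers or limits of multipliers.

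We also shorten the proof of the existence and uniqueness theorem in the linear case [5, Theorem 3.10]. The original argument solves a fixed point problem for each value of the multiplier. It then studies the continuity, limits and monotonicity of a scalar function of that multiplier. We obtain the terminal state as one projection and the multiplier from a formula.

The tools are classical, and we claim only the way they are combined here. The increment formula is the computation behind the sufficiency theorems of Mangasarian [15] and Bismut [3], and it appears as an inequality in the sufficiency proof of [5]. Using such a formula for necessity goes back to Rozonoer [17] in deterministic control. Lemma A.2 is the standard differentiability property of integral functionals; compare [1, Lemma 4.2]. Lemma A.3 is a multiplier rule of Fritz John type (see Halkin [10] and Blot [4]), proved by an iteration in the spirit of Graves [9]. Both lemmas are proved in full below. In the linear case we use the static budget constraint of Cox and Huang [6] and of Bielecki, Jin, Pliska and Zhou [2], together with the idea from [14] that some equilibria minimize a potential.

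Section 2 sets up the auxiliary problem. Section 3 states the SMP, deduces the FBSDE characterization and treats the linear case. Appendix A proves the SMP. No result of [5] is used in the proofs.

## 2 Setting

Let $W,W^0$ be independent $d$-dimensional Brownian motions on $[0,T]$. Let $(\mathcal F_t)$ and $(\mathcal F^0_t)$ be the augmented filtrations generated by $(W,W^0)$ and by $W^0$. Fix $a\in\mathbb R^n$ and a nonempty closed convex set $\mathcal D\subset\mathbb R^n$.

We write $u=(x,q,z)$ for a point of the Euclidean space $\mathbb U=\mathbb R^n\times\mathbb R^{n\times d}\times\mathbb R^{n\times d}$, and a dot for scalar products. We use the following spaces:

- $L^2$ is the space of square-integrable $\mathcal F_T$-measurable random vectors in $\mathbb R^n$, and $L^2(\mathcal D)$ is the subset of those with values in $\mathcal D$;
- $\mathcal H^2$ is the space of progressively measurable processes that are square-integrable for $dt\otimes d\mathbb P$;
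- $\mathcal S^2$ is the space of continuous adapted processes whose supremum norm is square-integrable.

The norms of $L^2$ and $\mathcal H^2$ are both written $\|\cdot\|$. The constant $C$ may change from line to line.

Let $\mathcal P_2$ denote the probability measures with $M_2(\mu):=(\int|u|^2d\mu)^{1/2}<\infty$. A *flow* is an $(\mathcal F^0_t)$-progressively measurable process $\mu$ in $\mathcal P_2(\mathbb U)$ with $\mathbb E\int_0^TM_2(\mu_t)^2dt<\infty$. Its first marginal is $\mu^X$.

The controls $\alpha,\beta$ and the volatilities $\sigma,\sigma_0$ take values in $\mathbb R^{n\times d}$. The assumptions of [5] are as follows, with all bounds uniform in the arguments.

**(A1)** The functions $b,\sigma,\sigma_0,\bar\ell,\phi$ are continuous, and of class $C^1$ in the state and control variables.

**(A2)** The derivatives of $b,\sigma,\sigma_0$ in these variables are bounded.

**(A3)** $|\partial_{(x,\alpha,\beta)}\bar\ell|\le C(1+|x|+|\alpha|+|\beta|+M_2(\mu))$ and $|\phi_x|\le C(1+|x|+M_2(\mu))$.

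**(A4)** $|b(t,0,0,0,\mu)|+|\sigma(t,0,0,\mu)|+|\sigma_0(t,0,0,\mu)|\le C(1+M_2(\mu))$.

**(A5)** For some $\kappa>0$,
$$
|\sigma(t,x,\alpha,\mu)-\sigma(t,x,\alpha',\mu)|+|\sigma_0(t,x,\beta,\mu)-\sigma_0(t,x,\beta',\mu)|\ge\kappa\big(|\alpha-\alpha'|+|\beta-\beta'|\big).
$$

We first recall the change of variables of [5, 12]. By (A5), the map $\alpha\mapsto\sigma(t,x,\alpha,\mu)$ is injective with closed range, and $\sigma_\alpha$ has an inverse of norm at most $1/\kappa$. The range is therefore also open, so the map is a bijection. By the implicit function theorem, its inverse $\tilde\sigma(t,x,q,\mu)$ is $C^1$ in $(x,q)$, with bounded derivatives $-\sigma_\alpha^{-1}\sigma_x$ and $\sigma_\alpha^{-1}$. For every $\alpha$ we have
$$
\kappa\,|\tilde\sigma(t,x,q,\mu)-\alpha|\le|q-\sigma(t,x,\alpha,\mu)|.
$$
Taking for $\alpha$ the value of $\tilde\sigma$ at a given point shows that $\tilde\sigma$ is jointly continuous there. Taking $\alpha=0$ gives $|\tilde\sigma|\le C(1+|x|+|q|+M_2(\mu))$. The same statements hold for the inverse $\tilde\sigma_0(t,x,z,\mu)$ of $\sigma_0$.

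Put
$$
f(t,u,\mu)=-b(t,x,\tilde\sigma,\tilde\sigma_0,\mu),\qquad \ell(t,u,\mu)=\bar\ell(t,x,\tilde\sigma,\tilde\sigma_0,\mu).
$$
These functions are continuous and $C^1$ in $u$, and the chain rule gives
$$
|f_u|\le C,\qquad |f(t,0,\mu)|\le C(1+M_2(\mu)),\qquad|\ell_u|\le C(1+|u|+M_2(\mu)).\tag{1}
$$

We use the theorem of Pardoux and Peng [16] (see also [7, Theorem 2.1]). It states that a BSDE has a unique solution in $\mathcal S^2\times\mathcal H^2$ if its terminal value is square-integrable and its driver is progressively measurable, uniformly Lipschitz, and in $\mathcal H^2$ at the origin. Hence, for a given flow $\mu$ and any $\xi\in L^2$, the equation
$$
-dX_t=f(t,X_t,q_t,z_t,\mu_t)\,dt-q_t\,dW_t-z_t\,dW^0_t,\qquad X_T=\xi,\tag{2}
$$
has a unique solution $U^\xi=(X^\xi,q^\xi,z^\xi)$, and $X_0^\xi$ is deterministic. The cost of $\xi\in L^2(\mathcal D)$ is
$$
J(\xi)=\mathbb E\Big[\int_0^T\ell(t,U^\xi_t,\mu_t)\,dt+\phi(\xi,\mu_T^X)\Big].
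$$

**Remark 2.1.** We adopt two conventions that are implicit in [5]. First, $J$ is real-valued, meaning that the random cost above is integrable. Second, the filtration is Brownian. We need this only to know that (2) is well posed and that $X_0^\xi$ is deterministic. Both facts are also used in [5], and our proofs work in any filtration where they hold.

**Definition 2.2.** Let $L^2_a(\mathcal D)=\{\xi\in L^2(\mathcal D):X_0^\xi=a\}$. A minimizer of $J$ on this set is called *$a$-optimal*. A *solution of the auxiliary MFG* is a pair $(\hat\xi,\mu)$ such that $\hat\xi$ is $a$-optimal for the flow $\mu$ and, writing $U^{\hat\xi}=(\hat X,\hat q,\hat z)$,
$$
\mu_t=\mathcal L\big(\hat X_t,\ \tilde\sigma(t,\hat X_t,\hat q_t,\mu_t),\ \tilde\sigma_0(t,\hat X_t,\hat z_t,\mu_t)\,\big|\,\mathcal F_t^0\big),\qquad t\in[0,T].\tag{3}
$$

We end this section with three standard facts.

*Product rule.* For $i=1,2$, let $dS^i=\gamma^idt+\theta^id(W,W^0)$, with $S^i_0$ deterministic and $\gamma^i,\theta^i\in\mathcal H^2$. Then
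$$
\mathbb E[S^1_T\cdot S^2_T]=S^1_0\cdot S^2_0+\mathbb E\int_0^T\big(S^1_t\cdot\gamma^2_t+S^2_t\cdot\gamma^1_t+\theta^1_t\cdot\theta^2_t\big)dt.\tag{4}
$$
Indeed, $\sup_t|S^i_t|\,(\int_0^T|\theta^j_t|^2dt)^{1/2}$ is integrable. By the Burkholder–Davis–Gundy inequality, the stochastic integrals in Itô's formula are therefore martingales.

*Stability.* For $\xi,\xi'\in L^2$,
$$
\|U^\xi-U^{\xi'}\|\le C\|\xi-\xi'\|.\tag{5}
$$
To see this, let $L$ be a Lipschitz constant of $f$ in $u$, and let $\delta$ denote differences between the two solutions. We have $2\,\delta X\cdot\delta f\le2L^2|\delta X|^2+\frac12|\delta U|^2$. Applying (4) to $e^{\lambda t}\delta X_t$ and $\delta X_t$ with $\lambda=1+2L^2$ gives $e^{\lambda T}\|\delta\xi\|^2\ge\frac12\|\delta U\|^2$.

*Localization.* For $\hat\xi\in L^2(\mathcal D)$ and $V\in L^2$,
$$
\mathbb E[V\cdot(\xi-\hat\xi)]\ge0\ \ \forall\xi\in L^2(\mathcal D)
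\quad\Longleftrightarrow\quad
V\cdot(\xi-\hat\xi)\ge0\ \text{a.s.}\ \ \forall\xi\in L^2(\mathcal D).\tag{6}
$$
For the forward implication, test with the variable equal to $\xi$ on $\{V\cdot(\xi-\hat\xi)<0\}$ and to $\hat\xi$ elsewhere.

## 3 Characterization and existence of MFG solutions

### 3.1 The maximum principle and the FBSDE characterization

Fix a flow $\mu$ and $\hat\xi\in L^2_a(\mathcal D)$, and write $\hat U=U^{\hat\xi}$. The Hamiltonian is
$$
H(t,u,\mu,y,h_0)=y\cdot f(t,u,\mu)+h_0\,\ell(t,u,\mu).
$$
For any $h=(h_0,h_1)\in\mathbb R\times\mathbb R^n$, consider the adjoint equation
$$
dY_t=H_x\,dt+H_q\,dW_t+H_z\,dW_t^0,\qquad Y_0=h_1,\tag{7}
$$
where the derivatives are evaluated at $(t,\hat U_t,\mu_t,Y_t,h_0)$. By (1), this is a linear SDE with bounded coefficients and forcing terms in $\mathcal H^2$. It has a unique solution $Y^h\in\mathcal S^2$. Both $Y^h$ and
$$
V^h:=Y^h_T+h_0\,\phi_x(\hat\xi,\mu_T^X)
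$$
depend linearly on $h$.

The following result is [5, Theorem 3.1]. We prove it in Appendix A.

**Theorem 3.1.** *Assume (A1)–(A5), in the setting of Section 2.*

*(i) (Necessary conditions) If $\hat\xi$ is $a$-optimal, there is $h=(h_0,h_1)\ne0$ with $h_0\ge0$ such that*
$$
\big(Y^h_T+h_0\,\phi_x(\hat\xi,\mu_T^X)\big)\cdot(\xi-\hat\xi)\ge0\quad\text{a.s.}\tag{8}
$$
*for every $\xi\in L^2(\mathcal D)$.*

*(ii) (Sufficient conditions) Let $h_0>0$ and $h_1\in\mathbb R^n$. Suppose that $H(t,\cdot,\mu_t,Y_t^h,h_0)$ is convex $dt\otimes d\mathbb P$-a.e. and that $\phi(\cdot,\mu_T^X)$ is convex a.s. If (8) holds for every $\xi\in L^2_a(\mathcal D)$, then $\hat\xi$ is $a$-optimal.*

By the *FBSDE system* we mean the following conditions on a flow $\mu$, a variable $\hat\xi\in L^2(\mathcal D)$, processes $\hat U,Y$ and a vector $h$:

- the state equation (2), with $\hat X_T=\hat\xi$ and $\hat X_0=a$;
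- the adjoint equation (7);
- the inequality (8) for every $\xi\in L^2(\mathcal D)$;
- the consistency condition (3).

We now recover [5, Theorem 3.2].

**Theorem 3.2.** *Assume (A1)–(A5), in the setting of Section 2. Every solution of the auxiliary MFG gives a solution of the FBSDE system with $h\neq0$ and $h_0\ge0$. Conversely, if $H$ is convex in $u$ and $\phi$ is convex in $x$, every solution of the system with $h_0>0$ gives a solution of the auxiliary MFG.*

*Proof.* Both notions require $\hat\xi\in L^2_a(\mathcal D)$ and (3). With the flow held fixed, the two implications are parts (i) and (ii) of Theorem 3.1. ∎

### 3.2 Existence and uniqueness in the linear case

Let $n=1$, $\mathcal D=[c,\infty)$ and $\ell=0$, and normalize $h_0=1$. Suppose that $\phi$ depends on the measure only through its mean $m$. We make the following assumptions.

**(A6)** $f(t,x,q,z)=b_0(t)x+c_0(t)\cdot q+\tilde c_0(t)\cdot z$, where $b_0,c_0,\tilde c_0$ are bounded measurable functions of time.

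**(A7′)** $\phi_x(x,m)=k_0+k_1x+k_2m$, where $k_1>0$ and $k_1+k_2>0$.

Assumption (A7) of [5] also requires $k_2\le0$, which we do not need. The system to be solved is
$$
\begin{cases}
-dX_t=\big(b_0(t)X_t+c_0(t)\cdot q_t+\tilde c_0(t)\cdot z_t\big)dt-q_t\,dW_t-z_t\,dW^0_t,\\
X_0=a,\qquad X_T=\xi\in L^2(\mathcal D),\qquad m_T=\mathbb E[\xi\mid\mathcal F^0_T],\\
dY_t=Y_t\big(b_0(t)\,dt+c_0(t)\,dW_t+\tilde c_0(t)\,dW^0_t\big),\qquad Y_0=h_1,\\
(Y_T+k_0+k_1\xi+k_2m_T)(\xi'-\xi)\ge0\ \text{ a.s., for all }\xi'\in L^2(\mathcal D).
\end{cases}\tag{9}
$$

**Theorem 3.3.** *Assume (A6), (A7′) and $a>c\,e^{\int_0^Tb_0(t)dt}$. Then (9) has exactly one solution with $X,Y\in\mathcal S^2$, $q,z\in\mathcal H^2$ and $h_1\in\mathbb R$.*

*Proof.* Let $Z\in\mathcal S^2$ solve the third line of (9) with initial value $1$. Then $Y=h_1Z$, $Z_T>0$ and $\mathbb E[Z_T]=e^{\int_0^Tb_0(t)dt}$. The variable $\xi$ determines $(X,q,z)$ through the BSDE, and (4) gives $X_0^\xi=\mathbb E[Z_T\xi]$. The only unknowns are therefore $h_1$ and $\eta=\xi-c$. The constraints say that $\eta$ belongs to
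$$
\Sigma=\{\zeta\in L^2:\ \zeta\ge0,\ \mathbb E[Z_T\zeta]=s\},\qquad s:=a-c\,\mathbb E[Z_T]>0.
$$
This set is nonempty, closed and convex. Every nonzero $\zeta\ge0$ in $L^2$ is a positive multiple of one of its elements.

Write $\bar\eta=\mathbb E[\eta\mid\mathcal F^0_T]$, and likewise $\bar\zeta$. By (A7′),
$$
\langle\eta,\zeta\rangle:=\mathbb E[(k_1\eta+k_2\bar\eta)\zeta]=k_1\mathbb E[(\eta-\bar\eta)(\zeta-\bar\zeta)]+(k_1+k_2)\mathbb E[\bar\eta\bar\zeta]
$$
is a scalar product on $L^2$ equivalent to the usual one. Let $p$ be the constant $-c-k_0/(k_1+k_2)$. By (6), the last line of (9) is equivalent to
$$
\Lambda(\zeta-\eta)\ge0\ \text{ for all }\zeta\ge0\text{ in }L^2,\qquad\text{where }\ \Lambda(\zeta):=\langle\eta-p,\zeta\rangle+h_1\mathbb E[Z_T\zeta].\tag{10}
$$

Suppose that $\eta\in\Sigma$ and $h_1$ satisfy (10). Testing with $\zeta\in\Sigma$ gives $\langle\eta-p,\zeta-\eta\rangle\ge0$, which characterizes the projection of $p$ onto $\Sigma$ for $\langle\cdot,\cdot\rangle$. Testing with $\zeta=0$ and $\zeta=2\eta$ gives $\Lambda(\eta)=0$. Hence
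$$
\eta=\operatorname{proj}_\Sigma(p),\qquad h_1=\langle p-\eta,\eta\rangle/s,\tag{11}
$$
which proves uniqueness.

Conversely, define $\eta$ and $h_1$ by (11). Then $\Lambda(\eta)=0$, and for $\zeta\in\Sigma$ we have
$$
\Lambda(\zeta)=\Lambda(\zeta-\eta)=\langle\eta-p,\zeta-\eta\rangle\ge0.
$$
By scaling, $\Lambda(\zeta)\ge0$ for every $\zeta\ge0$ in $L^2$. Since $\Lambda(\eta)=0$, this is (10). ∎

## Appendix A

We prove Theorem 3.1, keeping the notation of Section 3.1. Abbreviate $H_t^h(u)=H(t,u,\mu_t,Y^h_t,h_0)$ and $\phi(x)=\phi(x,\mu_T^X)$. The Taylor remainders of these functions at the candidate are
$$
\begin{aligned}
r^h_t(v)&=H^h_t(\hat U_t+v)-H^h_t(\hat U_t)-\nabla H^h_t(\hat U_t)\cdot v,&&v\in\mathbb U,\\
r^\phi(y)&=\phi(\hat\xi+y)-\phi(\hat\xi)-\phi_x(\hat\xi)\cdot y,&&y\in\mathbb R^n.
\end{aligned}
$$

**Lemma A.1** (Increment formula). *For all $h\in\mathbb R^{1+n}$ and $\xi\in L^2(\mathcal D)$,*
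$$
h_0\big(J(\xi)-J(\hat\xi)\big)+h_1\cdot(X_0^\xi-a)
=\mathbb E\Big[V^h\cdot(\xi-\hat\xi)+h_0\,r^\phi(\xi-\hat\xi)+\int_0^Tr^h_t(U_t^\xi-\hat U_t)\,dt\Big].\tag{12}
$$

*Proof.* The product rule (4), applied to $Y^h$ and $X^\xi-\hat X$, gives
$$
\begin{aligned}
h_1\cdot(X_0^\xi-a)=\mathbb E\Big[Y^h_T\cdot(\xi-\hat\xi)
&+\int_0^TY^h_t\cdot\big(f(t,U^\xi_t,\mu_t)-f(t,\hat U_t,\mu_t)\big)dt\\
&-\int_0^T\nabla H^h_t(\hat U_t)\cdot(U^\xi_t-\hat U_t)\,dt\Big].
\end{aligned}
$$
Add $h_0(J(\xi)-J(\hat\xi))$ to both sides. ∎

Let $R$ be a map defined on a subset of a normed space containing $0$. We call $R$ *flat* if $R(0)=0$ and, for every $\varepsilon>0$, it is $\varepsilon$-Lipschitz on some neighbourhood of $0$ in its domain. Sums of flat maps are flat. If $R$ is flat and $S$ is a Lipschitz map with $S(0)=0$, then $R\circ S$ is flat.

**Lemma A.2.** *Let $(E,\nu)$ be a finite measure space. Let $g:E\times\mathbb R^k\to\mathbb R$ be measurable and $C^1$ in its second variable. Suppose that, for some $\gamma\in L^2(\nu)$,*
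$$
g(e,0)=0,\qquad\nabla g(e,0)=0,\qquad|\nabla g(e,v)|\le\gamma(e)+C|v|.
$$
*Then $I(v)=\int g(e,v(e))\,\nu(de)$ is flat on $L^2(\nu;\mathbb R^k)$.*

*Proof.* The growth bound makes $I$ well defined. Let $v_j\to0$ in $L^2(\nu)$. Then $|\nabla g(\cdot,v_j)|^2$ tends to $0$ in measure and is dominated by the uniformly integrable sequence $2\gamma^2+2C^2|v_j|^2$. It therefore tends to $0$ in $L^1(\nu)$.

Given $\varepsilon>0$, we thus have $\|\nabla g(\cdot,v)\|\le\varepsilon$ on some ball centred at $0$. For $v,v'$ in this ball,
$$
|I(v)-I(v')|\le\|v-v'\|\int_0^1\big\|\nabla g\big(\cdot,v'+\theta(v-v')\big)\big\|\,d\theta\le\varepsilon\|v-v'\|.\qquad∎
$$

Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{1+n}$.

**Lemma A.3** (Multiplier rule). *Let $K$ be a convex subset of a normed space, with $0\in K$. Let $\Phi=A+R:K\to\mathbb R^{1+n}$, where $A$ is linear and $R$ is flat. Suppose that $\Phi$ takes no value $-te_0$ with $t>0$. Then there is $h\ne0$ with $h_0\ge0$ and $h\cdot A\eta\ge0$ for all $\eta\in K$.*

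*Proof.* The convex set $Q=\{A\eta+\tau e_0:\eta\in K,\ \tau\ge0\}$ contains $0$. If $0$ is not an interior point, there is $h\ne0$ with $h\cdot v\ge0$ on $Q$. This $h$ has the required properties.

Suppose instead that $0$ is an interior point. For some $\delta>0$ and all $i=0,\dots,n$, we can write
$$
\delta e_i=A\eta_i+\tau_ie_0,\qquad-\delta e_i=A\eta_i'+\tau_i'e_0,
$$
with $\eta_i,\eta_i'\in K$ and $\tau_i,\tau_i'\ge0$. For $v\in\mathbb R^{1+n}$, let $v_i^\pm$ be the positive and negative parts of its coordinates, and put
$$
S(v)=\frac1\delta\sum_{i=0}^n(v_i^+\eta_i+v_i^-\eta_i').
$$
Then $S$ is Lipschitz, $S(0)=0$, and $AS(v)=v-\tau(v)e_0$ for some $\tau(v)\ge0$. By convexity, $S(v)\in K$ whenever $\sum_i|v_i|\le\delta$.

For small $\rho>0$, the map $R\circ S$ is therefore defined and $\frac12$-Lipschitz on the ball $\{|v|\le2\rho\}$, and it vanishes at $0$. Hence $v\mapsto-\rho e_0-R(S(v))$ is a contraction of this ball into itself. At its fixed point,
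$$
\Phi(S(v))=v-\tau(v)e_0+R(S(v))=-(\rho+\tau(v))\,e_0,
$$
contrary to the hypothesis. ∎

**Proof of Theorem 3.1 (i) (Necessary conditions).** Let $w=(1+M_2(\mu_T^X))^{-1}\in(0,1]$. This weight is needed only because no moment of $M_2(\mu_T^X)$ has been assumed. If that variable is square-integrable, one can take $w=1$.

Put $K=L^2(\mathcal D)-\hat\xi$. For $\eta\in K$, convexity of $\mathcal D$ gives $\hat\xi+w\eta\in L^2(\mathcal D)$, so we may define
$$
\Phi(\eta)=\big(J(\hat\xi+w\eta)-J(\hat\xi),\ X_0^{\hat\xi+w\eta}-a\big)\in\mathbb R^{1+n}.
$$
Since $\hat\xi$ is $a$-optimal, $\Phi$ takes no value $-te_0$ with $t>0$.

By (A3), $wV^h\in L^2$. As $V^h$ is linear in $h$, the formula
$$
h\cdot A\eta=\mathbb E[wV^h\cdot\eta],\qquad h\in\mathbb R^{1+n},
$$
defines a linear map $A:L^2\to\mathbb R^{1+n}$. For each fixed $h$, Lemma A.1 gives
$$
h\cdot\big(\Phi(\eta)-A\eta\big)=h_0\,\mathbb E[r^\phi(w\eta)]+\mathbb E\int_0^Tr_t^h\big(U_t^{\hat\xi+w\eta}-\hat U_t\big)dt.\tag{13}
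$$

The functions $y\mapsto r^\phi(wy)$ and $v\mapsto r^h_t(v)$ vanish at $0$ together with their gradients. By (A3) and (1), these gradients are bounded, respectively, by
$$
C\big(1+|\hat\xi|+|y|\big)\qquad\text{and}\qquad C\big(1+|Y_t^h|+|\hat U_t|+M_2(\mu_t)+|v|\big).
$$
Thus Lemma A.2 applies to the first function on $\Omega$ and to the second on $[0,T]\times\Omega$. By (5), the map $\eta\mapsto U^{\hat\xi+w\eta}-\hat U$ is Lipschitz from $L^2$ to $\mathcal H^2$, and it vanishes at $0$. The right-hand side of (13) is therefore flat in $\eta$. Taking $h=e_0,\dots,e_n$ shows that $\Phi-A$ is flat.

Lemma A.3 now provides $h\ne0$ with $h_0\ge0$ such that
$$
\mathbb E[wV^h\cdot(\xi-\hat\xi)]\ge0\qquad\text{for all }\xi\in L^2(\mathcal D).
$$
Applying (6) and dividing by $w>0$ gives (8). ∎

**Proof of Theorem 3.1 (ii) (Sufficient conditions).** Let $\xi\in L^2_a(\mathcal D)$. The left-hand side of (12) equals $h_0(J(\xi)-J(\hat\xi))$. On the right-hand side, the first term is nonnegative by (8), and both remainders are nonnegative by convexity. Since $h_0>0$, we conclude that $J(\xi)\ge J(\hat\xi)$. ∎

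## References

[1] J. Backhoff, F. J. Silva, *Some sensitivity results in stochastic optimal control: a Lagrange multiplier point of view*, arXiv:1404.0586.

[2] T. R. Bielecki, H. Jin, S. R. Pliska, X. Y. Zhou, *Continuous-time mean-variance portfolio selection with bankruptcy prohibition*, Math. Finance 15 (2005), 213–244.

[3] J.-M. Bismut, *Conjugate convex functions in optimal stochastic control*, J. Math. Anal. Appl. 44 (1973), 384–404.

[4] J. Blot, *On the multiplier rules*, arXiv:1409.2087.

[5] L. Campi, L. Di Persio, V. Vardanyan, *Mean field games with terminal state constraints*, arXiv:2606.11493 (2026).

[6] J. C. Cox, C.-F. Huang, *Optimal consumption and portfolio policies when asset prices follow a diffusion process*, J. Econom. Theory 49 (1989), 33–83.

[7] N. El Karoui, S. Peng, M. C. Quenez, *Backward stochastic differential equations in finance*, Math. Finance 7 (1997), 1–71.

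[8] N. El Karoui, S. Peng, M. C. Quenez, *A dynamic maximum principle for the optimization of recursive utilities under constraints*, Ann. Appl. Probab. 11 (2001), 664–693.

[9] L. M. Graves, *Some mapping theorems*, Duke Math. J. 17 (1950), 111–114.

[10] H. Halkin, *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM J. Control 12 (1974), 229–236.

[11] M. Huang, R. P. Malhamé, P. E. Caines, *Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle*, Commun. Inf. Syst. 6 (2006), 221–252.

[12] S. Ji, X. Y. Zhou, *A maximum principle for stochastic optimal control with terminal state constraints, and its applications*, Commun. Inf. Syst. 6 (2006), 321–338.

[13] A. Jourani, F. J. Silva, *Metric regularity under Gâteaux differentiability with applications to optimization and stochastic optimal control problems*, arXiv:1810.11617.

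[14] J.-M. Lasry, P.-L. Lions, *Mean field games*, Jpn. J. Math. 2 (2007), 229–260.

[15] O. L. Mangasarian, *Sufficient conditions for the optimal control of nonlinear systems*, SIAM J. Control 4 (1966), 139–152.

[16] E. Pardoux, S. Peng, *Adapted solution of a backward stochastic differential equation*, Systems Control Lett. 14 (1990), 55–61.

[17] L. I. Rozonoer, *L. S. Pontryagin's maximum principle in the theory of optimum systems, I–III*, Autom. Remote Control 20 (1959).

[18] J. Wen, Y. Shi, *Maximum principle for a stochastic delayed system involving terminal state constraints*, arXiv:1705.04299.
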